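\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\fn}[1]{\|#1\|_F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\SM}{\mathcal S_{\mathrm{ML}}}
\newcommand{\JM}{J_{\mathrm{ML}}}
\newcommand{\KM}{K^\star_{\mathrm{ML}}}
\newcommand{\hg}{\bar h_{\mathrm{grad}}}
\newcommand{\EE}{\mathbb E}
\allowdisplaybreaks

\title{Stability and Convergence of MAML-LQR:\\
A Short Proof for the Model-based and Model-free Settings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of \citet{toso24} that
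model-agnostic meta-learning (MAML), run on similar linear quadratic regulator
(LQR) tasks, approaches the optimal cost of every task at a linear rate, up to a
heterogeneity bias. A single one-step estimate gives stability, convergence and
the bound on the optimal meta-controller, with or without a model. It requires
the second-order factor in the MAML update only to be near the identity. The
analysis of Hessian smoothness and of Hessian estimation error is therefore
unnecessary. The resulting bounds imply the original ones, with smaller
constants.
\end{abstract}

\section{Introduction}

Meta-learning looks for a policy that a few gradient steps can adapt to any task
in a family. Its best-known form is MAML \citep{finn}. The LQR problem is a
natural test case, since policy gradient (PG) solves a single LQR task globally
although the cost is not convex \citep{fazel}.

For MAML on LQR tasks, \citet{molybog} study the optimization landscape and
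\citet{musavi} prove convergence to a stationary point. \citet{toso24}, cited
below as TZAW, bound the suboptimality of the learned controller on each task,
with exact derivatives and with cost queries alone. Their proof imports uniform
bounds and Lipschitz estimates for the cost, its gradient and its Hessian. It
then uses two matrix Bernstein arguments, two stability inductions, two
convergence computations, and a further computation for the optimal
meta-controller.

The closest later work is \citet{stamouli}, who adapt that proof to PG on the
average cost with a sharper measure of heterogeneity. Their setting is
model-based and has no adaptation step. \citet{fujinami} and \citet{lee} prove
global convergence for the average cost, while \citet{aravind} and \citet{pan}
analyze different meta-learning algorithms. We know of no shorter proof for the
algorithms of TZAW.

\medskip\noindent\textbf{Contributions:}
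\begin{itemize}
\item We derive all four theorems of TZAW from one estimate on a perturbed MAML
step (Lemmas~\ref{lem:descent} and~\ref{lem:step}). Iterating it gives stability
and convergence together. Applying it at a fixed point gives the bound on the
optimal meta-controller.
\item In the model-free setting we bound only the \emph{size} of the Hessian
estimate. A Taylor bound in a covariance-weighted norm does this, and also bounds
the bias of the gradient estimate. No third derivative, smoothed cost or matrix
Bernstein inequality appears. This also closes a gap, since the estimator in TZAW
does not converge to the Hessian (Remark~\ref{rem:hess}).
\item We recover the original bounds, at the original step-sizes, for the
unmodified algorithms (Corollary~\ref{cor}). The original statements omit three
conditions that their proofs need. We state these in Remark~\ref{rem:read} and
show in Section~\ref{sec:ex} that each is necessary.
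\end{itemize}

Every LQR estimate we use is proved below, but several ingredients are known. The
cost-difference identity, gradient domination and the form of the perturbation
radius are due to \citet{fazel}, and compactness of sub-level sets is in
\citet{bu}. The inequality in Lemma~\ref{lem:descent} is the biased-gradient form
of the argument of \citet{polyak}; see \citet{ajalloeian}. We combine it with a
standard continuity argument. Comparing the meta-gradient with each task gradient
is the idea of TZAW, and \citet{fallah} make a similar comparison with the
average gradient. Lemma~\ref{lem:het} condenses the calculations of \citet{wang}
and TZAW.

\section{MAML for the LQR Problem}

We write $\ip{\cdot}{\cdot}$ and $\fn{\cdot}$ for the Frobenius inner product and
norm, and $\|\cdot\|$ for the operator norm. Task $i\in[M]$ has dynamics
$x_{t+1}=A^{(i)}x_t+B^{(i)}u_t$, with $n_x$ states and $n_u\le n_x$ inputs, and
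weights $Q^{(i)},R^{(i)}\succ0$. The initial state satisfies
$\Sigma_0:=\EE x_0x_0^\top\succeq\mu I$ with $\mu>0$. Under a stabilizing
feedback $u_t=-Kx_t$ the cost is
\[
J^{(i)}(K)=\EE\sum_{t\ge0}x_t^\top\big(Q^{(i)}+K^\top R^{(i)}K\big)x_t .
\]
Let $K_i^\star$ be its minimizer, and put $g_i=\nabla J^{(i)}$ and
$\Delta^{(i)}(K)=J^{(i)}(K)-J^{(i)}(K_i^\star)$. For an inner step-size
$\eta_l>0$, the MAML objective is
\[
\JM(K)=\frac1M\sum_{j=1}^M J^{(j)}\big(K-\eta_l g_j(K)\big).
\]

\begin{assumption}
A controller $K_0$ that stabilizes all $M$ tasks is given.
\end{assumption}

\begin{definition}[Stabilizing sub-level set]
Put $\Delta_0^{(i)}=\Delta^{(i)}(K_0)$ and fix $\gamma_i\ge1$. The set $\SM$
consists of the controllers $K$ that stabilize every task and satisfy
$\Delta^{(i)}(K)\le\gamma_i\Delta_0^{(i)}$ for all $i$. We denote by $\KM$ any
minimizer of $\JM$ over $\SM$.
\end{definition}

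\subsection{Model-based LQR}

Fix a task, drop its index, and let $K$ be stabilizing. Put $F=A-BK$ and define
\begin{gather*}
\Sigma=\Sigma_0+F\Sigma F^\top,\qquad P=Q+K^\top RK+F^\top PF,\\
E=RK-B^\top PF,\qquad R_K=R+B^\top PB .
\end{gather*}
Thus $J(K)=\Tr(P\Sigma_0)=\Tr((Q+K^\top RK)\Sigma)$. Let $\Sigma^\star$ be the
value of $\Sigma$ at $K^\star$, and set
\[
s=\Tr\Sigma,\qquad \kappa=\frac{s\|B\|(\|F\|+1)}{\mu},\qquad
\ell=2s\big(\|R_K\|+4\kappa\fn E\big),\qquad
\lambda=\frac{4\mu^2\sigma_{\min}(R)}{\|\Sigma^\star\|}.
\]
We measure perturbations of $K$ by
$\|U\|_K^2:=\Tr(U\Sigma U^\top)/s\le\fn U^2$.

\begin{lemma}[Single task]\label{lem:lqr}
\leavevmode
\begin{enumerate}
\item[(a)] $J$ is smooth, its sub-level sets are compact, and
$\nabla J(K)=2E\Sigma$.
\item[(b)] $\lambda\Delta(K)\le\fn{\nabla J(K)}^2$ and $\lambda\le2\ell$.
\item[(c)] $\|\nabla^2J(K)\|\le\ell$. If $4\kappa\fn U\le1$, then $K+U$ is
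stabilizing and
\[
\big|J(K+U)-J(K)-\ip{\nabla J(K)}{U}\big|\le\ell\,\|U\|_K^2 .
\]
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:lqr}. With extrema taken over all tasks and all
$K$ in the compact set $\SM$, let
\[
L=\max\ell,\qquad r_0=\min\Big\{1,\ \min\frac1{4\kappa}\Big\},\qquad
\Gamma=\min_i\lambda_i\Delta_0^{(i)} .
\]
Let $G$ be the least number with $|J^{(i)}(K+U)-J^{(i)}(K)|\le G\fn U$ for all
$i$, $K\in\SM$ and $\fn U\le r_0$. It is finite by (c).

The model-based algorithm is gradient descent on $\JM$ with step-size $\eta>0$:
\begin{equation}\label{eq:mb}
\bar K_n^{(j)}=K_n-\eta_lg_j(K_n),\qquad
K_{n+1}=K_n-\frac\eta M\sum_{j=1}^M\big(I-\eta_l\nabla^2J^{(j)}(K_n)\big)\,
g_j(\bar K_n^{(j)}).
\end{equation}

\subsection{Task Heterogeneity}

Heterogeneity enters the analysis only through
\[
\zeta(K)=\max_{i,j}\fn{g_i(K)-g_j(K)},\qquad\bar\zeta=\max_{K\in\SM}\zeta(K).
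\]
Suppose that the matrices $A,B,Q,R$ of any two tasks differ in operator norm by
at most $\epsilon_1,\epsilon_2,\epsilon_3,\epsilon_4$, respectively. For
$K\in\SM$, let $a,b,p$ be the maxima over tasks of $\|F\|,\|B\|,\|P\|$, and put
\[
k=\|K\|,\qquad \phi=\epsilon_1+k\epsilon_2,\qquad
e=k\max_i\|R^{(i)}\|+abp,\qquad
\nu=\frac{\max_iJ^{(i)}(K)}{\mu\min_i\sigma_{\min}(Q^{(i)})}.
\]

\begin{lemma}[Gradient heterogeneity]\label{lem:het}
For $K\in\SM$ we have $\zeta(K)\le2\sqrt{n_u}\,f(K)$, where
\[
f(K)=\mu\nu\big[k\epsilon_4+ap\epsilon_2+bp\phi
+ab\nu(\epsilon_3+k^2\epsilon_4)+4ae\nu\phi\big].
\]
\end{lemma}

This lemma, proved in Appendix~\ref{app:het}, serves only to express our bounds
in terms of $\epsilon_1,\dots,\epsilon_4$.

\subsection{Model-free LQR}

Now only exact cost values are available. Put $d=n_xn_u$ and draw
$U_1,\dots,U_m$ independently and uniformly from the sphere $\fn U=r$. The
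estimators of TZAW are
\begin{align*}
\widehat\nabla J(K)&=\frac{d}{2r^2m}\sum_{l=1}^m\big(J(K+U_l)-J(K-U_l)\big)U_l,\\
\widehat\nabla^2J(K)&=\frac{n_u^2}{r^2m}\sum_{l=1}^m\big(J(K+U_l)-J(K)\big)
\big(U_lU_l^\top-I_{n_u}\big).
\end{align*}
The model-free algorithm is \eqref{eq:mb} with these estimates in place of the
derivatives. Fresh samples are drawn for each task at $K_n$ and again at
$\bar K_n^{(j)}$. The matrix $\widehat\nabla^2J$ acts by left multiplication.

\begin{remark}\label{rem:hess}
For $n_x=n_u=1$ we have $U_l=\pm r$, so
$\EE\widehat\nabla^2J(K)\to-\frac12J''(K)$ as $r\to0$. The Hessian estimation
lemma of TZAW therefore fails. The size bound in the next lemma replaces it.
\end{remark}

\begin{lemma}[Zeroth-order estimates]\label{lem:zo}
Let $K\in\SM$, $\tau>0$ and $\delta'\in(0,1)$, and suppose that
\begin{equation}\label{eq:rm}
r\le\min\Big\{r_0,\frac{\tau}{2L}\Big\},\qquad
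m\ge4G^2\max\Big\{\frac{d^2}{\tau^2},\frac{n_u^3}{L^2r^2}\Big\}\log\frac2{\delta'} .
\end{equation}
For any task $i$, each of the bounds $\fn{\widehat\nabla J^{(i)}(K)-g_i(K)}\le2\tau$
and $\|\widehat\nabla^2J^{(i)}(K)\|\le2n_uL$ holds with probability at least
$1-\delta'$.
\end{lemma}

The proof is in Appendix~\ref{app:zo}.

\section{Theoretical Guarantees}

\subsection{Stability Analysis}

\begin{theorem}[Model-based]\label{thm:1}
Suppose that $\eta_l\le1/(5L)$, $\eta\le1/L$ and $9\bar\zeta^2<\Gamma$. Then all
the controllers $K_n$ and $\bar K_n^{(j)}$ in \eqref{eq:mb} lie in $\SM$.
\end{theorem}

\begin{theorem}[Model-free]\label{thm:2}
Let $\tau>0$ and $\delta\in(0,1)$. Suppose that $\eta_l\le1/(10n_uL)$,
$\eta\le1/L$, $9(\bar\zeta+2\tau)^2<\Gamma$, and that \eqref{eq:rm} holds with
$\delta'=\delta/(3NM)$. With probability at least $1-\delta$, all the controllers
$K_n$ and $\bar K_n^{(j)}$ of the first $N$ model-free iterations lie in $\SM$.
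\end{theorem}

\subsection{Convergence Analysis}

\begin{theorem}[Model-based]\label{thm:3}
Under the hypotheses of Theorem~\ref{thm:1}, $\KM$ exists, and for all $i$ and $N$,
\[
\Delta^{(i)}(K_N)\le\Big(1-\frac{\eta\lambda_i}4\Big)^N\Delta_0^{(i)}
+\frac{9\bar\zeta^2}{\lambda_i},\qquad
\Delta^{(i)}(\KM)\le\frac{9\,\zeta(\KM)^2}{\lambda_i}.
\]
\end{theorem}

\begin{theorem}[Model-free]\label{thm:4}
Under the hypotheses of Theorem~\ref{thm:2}, the same bound holds for $\KM$, and
with probability at least $1-\delta$, for all $i$,
\[
\Delta^{(i)}(K_N)\le\Big(1-\frac{\eta\lambda_i}4\Big)^N\Delta_0^{(i)}
+\frac{9(\bar\zeta+2\tau)^2}{\lambda_i}.
\]
\end{theorem}

The four theorems share one proof, given in Appendix~\ref{app:main}. The inner
and outer directions of both algorithms approximate every task gradient, with
relative error $1/2$ and a small absolute error. A step in any such direction
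stays in $\SM$ and contracts every cost gap, up to a bias.

We now recover the statements of TZAW. The symbols $h_{\mathrm{grad}}$, $f_z$,
$\underline h^1_r$, $\bar h_m^1$ and $\bar h_m^2$ denote their explicit
expressions, whose relevant parts are recalled in Appendix~\ref{app:cor}. A bar
denotes the supremum over $\SM$. Their step-size conditions imply those below.

\begin{corollary}[Theorems 3 and 4 of TZAW]\label{cor}
Fix $i\in[M]$ and $\epsilon'\in(0,1)$, and let $\eta_l\le1/(12n_u\hg)$ and
$\eta\le1/(4\hg)$.
\begin{enumerate}
\item[(i)] If $288n_u^3\bar f_z^2\le\Gamma$ and
$N\ge\frac8{\eta\lambda_i}\log(\Delta_0^{(i)}/\epsilon')$, then the model-based
algorithm satisfies
\[
\Delta^{(i)}(K_N)\le\epsilon'+\frac{36n_u\bar f_z^2}{\lambda_i},\qquad
\Delta^{(i)}(\KM)\le\frac{9n_u\,f_z(\KM)^2\,\max_jJ^{(j)}(K_0)}
{\mu^2\min_j\sigma_{\min}(R^{(j)})\min_j\sigma_{\min}(Q^{(j)})}.
\]
\item[(ii)] Let $480n_u^3\bar f_z^2\le\Gamma$ and
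$N\ge\frac8{\eta\lambda_i}\log(2\Delta_0^{(i)}/\epsilon')$. Let $\epsilon'$ be
small enough that $\tau:=\min\{\sqrt\Gamma/36,\lambda_i\epsilon'/648\}\le1$. Take
$r\le\underline h_r^1(\tau/2)$ and
$m\ge\max\{\bar h_m^1(\tau/2,\delta'),\bar h_m^2(\tau/2,\delta')\}$, where
$\delta'=\delta/(3NM)$. Then the bound on $\KM$ in (i) holds, and with
probability at least $1-\delta$ the model-free algorithm satisfies
\[
\Delta^{(i)}(K_N)\le\epsilon'+\frac{72n_u\bar f_z^2}{\lambda_i}.
\]
\item[(iii)] There is $c>0$, depending only on the tasks, $\mu$, $K_0$ and
$\SM$, such that (ii) also holds with $\delta'=\delta$ whenever $\epsilon'\le c$
and $N\le\exp(c/\epsilon'^2)$.
\end{enumerate}
\end{corollary}

TZAW have $144n_u^3$, $96n_u^3$ and $240n_u^3$ in place of $36n_u$, $9n_u$ and
$72n_u$. Their sample size $m$ grows at least like $\epsilon'^{-4}$. In
Theorem~\ref{thm:4} one may take $\tau$ and $r$ of order $\sqrt{\epsilon'}$, so
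$m=O(\epsilon'^{-1}\log(NM/\delta))$ suffices.

\begin{remark}[Conditions omitted from the original statements]\label{rem:read}
First, TZAW state the smallness of $\bar f_z$ only in their stability theorems,
on which their convergence proofs rely. Second, they define $\KM$ by minimizing
over all jointly stabilizing controllers, but apply to it estimates derived on
$\SM$. Our definition covers every such minimizer that lies in $\SM$. Third, they
take $\delta'=\delta$ for every $N$, with no union bound. Part (iii) justifies
this for small tolerances, far beyond the required $N=O(\log(1/\epsilon'))$, but
it is false for unbounded $N$.
\end{remark}

\section{Examples}\label{sec:ex}

These examples justify Remark~\ref{rem:read} and are not used in the proofs. The
\emph{base task} is scalar, with $A=0$ and $B=Q=R=\Sigma_0=1$. Its cost is
$J(K)=(1+K^2)/(1-K^2)$, and $K^\star=0$. We take $K_0=3/4$.

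\begin{example}[Heterogeneity must be small]
Take $M-1$ copies of the base task and one task with $A=3/2$, which needs $K>1/2$
for stability. The step-size bounds of TZAW do not depend on $M\ge2$. For small
step-sizes, the iterates $k_n$ for the base task alone tend to $0$ by
Theorem~\ref{thm:3}. The last task contributes to \eqref{eq:mb} a rational
function of $K_n$, regular at $K_0$, with weight $1/M$. Each $k_n$ is rational in
$\eta$ and equals $K_0$ at $\eta=0$. So for all but countably many $\eta$, no
$k_n$ is a pole of that function, and $K_N\to k_N$ as $M\to\infty$. For large $N$
and then large $M$, the run destabilizes the last task.
\end{example}

\begin{example}[$\KM$ must lie in $\SM$]
Let all tasks equal the base task, and let $\eta_l<1/4$. Then $K-\eta_lJ'(K)=0$
when $K^2=1-2\sqrt{\eta_l}$. Such a $K$ is a stabilizing global minimizer of
$\JM$, yet $\Delta(K)=\eta_l^{-1/2}-2>0$ with no heterogeneity. Extra minimizers
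of the single-task objective were observed by \citet{molybog}.
\end{example}

\begin{example}[$m$ must depend on $N$]
Take the base task and a copy with a small $A\neq0$, and fix admissible
step-sizes. Since $U_l=\pm r$, gradient estimates are deterministic, with error
at most $Lr$. The two gradients have no common zero. Hence there is $c>0$ such
that, for small $r$ and every $K_n\in\SM$, some task has inner and outer gradient
estimates $V,W$ with $|VW|\ge c$; see \eqref{eq:W}. Changing its $m$ samples at
$K_n$ from all $+r$ to all $-r$ moves $K_{n+1}$ by $\eta\eta_l(1-r^2)|VW|/r$. For
small $r$ this exceeds the length of the stabilizing interval. So each step from
$\SM$ ends the run in instability with probability at least $2^{-m}$, and
$\sum_N\mathbb P(K_N\in\SM)\le2^m$.
\end{example}

\section{Conclusions and Future Work}

The guarantees for MAML-LQR follow because each of its steps is an approximate
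gradient step for all tasks at once. Lemma~\ref{lem:step} allows $H_j=I$, so the
same bounds hold for first-order MAML. Bounds of this kind therefore do not
measure the benefit of the second-order term. Doing so would require an analysis
of the cost after adaptation.

\appendix
\section{Appendix}

We use two textbook results.

\smallskip\noindent\textbf{Lyapunov's theorem:} If $X\succeq0$ and
$Y:=X-FXF^\top\succ0$, then $F$ has spectral radius less than $1$ and
$X=\sum_{t\ge0}F^tY(F^\top)^t$.

\smallskip\noindent\textbf{McDiarmid's inequality} \citep{mcdiarmid}\textbf{:}
Let $\Phi$ be a function of $m$ independent variables that changes by at most $c$
when one variable changes. Then $\Phi\le\EE\Phi+c\sqrt{(m/2)\log(1/\delta')}$
with probability at least $1-\delta'$.

\subsection{Proof of Lemma~\ref{lem:lqr}}\label{app:lqr}

A prime denotes a quantity at $K'=K+U$. Expanding $F'=F-BU$ gives
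\begin{equation}\label{eq:id}
Q+K'^\top RK'+F'^\top PF'-P=U^\top E+E^\top U+U^\top R_KU\succeq-E^\top R_K^{-1}E .
\end{equation}
If $K'$ is stabilizing, multiply the equality by $\Sigma'$ and take traces. Since
$\Sigma'-F'\Sigma'F'^\top=\Sigma_0$,
\begin{equation}\label{eq:diff}
J(K')-J(K)=2\ip{U}{E\Sigma'}+\Tr(U^\top R_KU\Sigma').
\end{equation}

(a) Both $\Sigma$ and $J$ are rational, without poles, on the open set of
stabilizing controllers. Thus $J$ is smooth, and \eqref{eq:diff} gives
$\nabla J=2E\Sigma$. As
$J(K)\ge\sigma_{\min}(Q)s+\mu\sigma_{\min}(R)\fn K^2$, the pairs $(K,\Sigma)$ are
bounded on a sub-level set. Any limit of such pairs satisfies $\Sigma\succeq0$
and $\Sigma-F\Sigma F^\top=\Sigma_0$, so its controller is stabilizing. Hence the
sub-level set is compact.

(b) Take $K'=K^\star$ in \eqref{eq:id} and \eqref{eq:diff} to get
$\Delta(K)\le\|\Sigma^\star\|\fn E^2/\sigma_{\min}(R)$, and use
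$\fn{\nabla J}\ge2\mu\fn E$. Also
$\lambda\le4\mu\sigma_{\min}(R)\le4s\|R_K\|\le2\ell$.

(c) Put $\theta=2\kappa\|U\|_K\le\frac12$ and
\[
Y=F'\Sigma F'^\top-F\Sigma F^\top=-BU\Sigma F'^\top-F\Sigma U^\top B^\top .
\]
We have $\|U\Sigma\|\le s\|U\|_K$, and $\|F'\|\le\|F\|+1$ because
$\|B\|\le\kappa$. So $\|Y\|\le\theta\mu$, and hence
$\pm Y\preceq\theta\Sigma_0$. Then
$\Sigma-F'\Sigma F'^\top=\Sigma_0-Y\succ0$. By Lyapunov's theorem $K'$ is
stabilizing and $\Sigma'-\Sigma=\sum_tF'^{\,t}Y(F'^\top)^t$. This gives
$\pm(\Sigma'-\Sigma)\preceq\theta\Sigma'$, and therefore
\[
\Sigma'\preceq\frac{\Sigma}{1-\theta},\qquad
\Sigma'-\Sigma=\Sigma^{1/2}Z\Sigma^{1/2}\quad\text{with}\quad
\|Z\|\le\frac\theta{1-\theta}.
\]
By \eqref{eq:diff}, the Taylor remainder equals
$\Tr(U^\top R_KU\Sigma')+2\ip{U\Sigma^{1/2}}{E\Sigma^{1/2}Z}$. Its absolute value
is at most
\[
\frac{s\|R_K\|\,\|U\|_K^2+2s\theta\fn E\|U\|_K}{1-\theta}
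=\frac{\ell\,\|U\|_K^2}{2(1-\theta)}\le\ell\,\|U\|_K^2 .
\]
As $U\to0$ we have $\theta\to0$, so the middle expression gives
$\|\nabla^2J(K)\|\le\ell$. \qed

\subsection{Proof of Lemma~\ref{lem:het}}\label{app:het}

Subscripts denote tasks. The two trace formulas for $J$ give
$\|\Sigma_i\|\le\Tr\Sigma_i\le\mu\nu$ and
$\|P_i\|\le\nu\sigma_{\min}(Q^{(i)})$. For symmetric $Y$, comparison with
$\pm\|Y\|I$ then shows that $\sum_tF_i^tY(F_i^\top)^t$ and
$\sum_t(F_i^\top)^tYF_i^t$ have norm at most $\nu\|Y\|$. Subtract the defining
equations of tasks $i$ and $j$, and use $\|F_i-F_j\|\le\phi$:
\begin{gather*}
\|\Sigma_i-\Sigma_j\|\le2a\mu\nu^2\phi,\qquad
\|P_i-P_j\|\le\nu(2ap\phi+\epsilon_3+k^2\epsilon_4),\\
\|E_i-E_j\|\le k\epsilon_4+ap\epsilon_2+bp\phi+ab\|P_i-P_j\| .
\end{gather*}
Since $\|E_j\|\le e$ and $abp\le e$, we get
$\|g_i-g_j\|\le2\mu\nu\|E_i-E_j\|+2e\|\Sigma_i-\Sigma_j\|\le2f(K)$. Finally,
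$g_i-g_j$ has rank at most $n_u$. \qed

\subsection{Proof of Lemma~\ref{lem:zo}}\label{app:zo}

\noindent\textbf{Means.} Let $U$ be uniform on the sphere $\fn U=r$. For
$\fn X=1$ we have $\EE\ip UX^2=r^2/d$ and $\EE\ip UX^4=3r^4/(d(d+2))$.
Diagonalizing $\Sigma$ writes $\|U\|_K^2$ as a combination of such squares
$\ip UX^2$, with nonnegative weights that sum to $n_u$. By
Lemma~\ref{lem:lqr}(c) and Minkowski's inequality, the remainder
$\omega=J(K+U)-J(K)-\ip{\nabla J(K)}U$ satisfies
\[
\EE|\omega|\le Lr^2/n_x,\qquad(\EE\,\omega^2)^{1/2}\le\sqrt3\,Lr^2/n_x .
\]
Since $U$ and $-U$ have the same law,
\[
\EE\widehat\nabla J-\nabla J=\frac d{r^2}\,\EE[\omega U],\qquad
\EE\widehat\nabla^2J=\frac{n_u^2}{r^2}\,\EE\big[\omega\,(UU^\top-I)\big].
\]
Pair the first identity with a unit $X$ and apply Cauchy--Schwarz. In the second,
use $\|UU^\top-I\|\le1$, which holds as $r\le1$. Since $n_u\le n_x$, we obtain
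\[
\fn{\EE\widehat\nabla J-\nabla J}\le\frac{\sqrt{3d}\,Lr}{n_x}\le\tau,\qquad
\|\EE\widehat\nabla^2J\|\le\frac{n_u^2L}{n_x}\le n_uL .
\]

\noindent\textbf{Fluctuations.} Consider an average of $m$ independent matrices
of Frobenius norm at most $C$, and let $\Phi$ be its Frobenius distance from its
mean. Then $\EE\Phi^2\le C^2/m$, and changing one term changes $\Phi$ by at most
$2C/m$. So with probability at least $1-\delta'$,
\[
\Phi\le\frac C{\sqrt m}\Big(1+\sqrt{2\log(1/\delta')}\Big)
\le2C\sqrt{\frac{\log(2/\delta')}m}.
\]
The two estimators have $C=dG$ and $C=n_u^{5/2}G/r$. By \eqref{eq:rm}, their
fluctuations are at most $\tau$ and $n_uL$, respectively. \qed

\subsection{Proof of Theorems~\ref{thm:1}--\ref{thm:4}}\label{app:main}

In the next two lemmas, $K\in\SM$, $g_i$ stands for $g_i(K)$, and $\beta\ge0$
satisfies $4\beta^2<\Gamma$. Call a matrix $D$ a \emph{$\beta$-direction} if
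\[
\fn{D-g_i}\le\tfrac12\fn{g_i}+\beta\qquad\text{for all }i\in[M].
\]

\begin{lemma}[Common descent]\label{lem:descent}
If $D$ is a $\beta$-direction and $0\le t\le1/L$, then $K-tD\in\SM$ and
\begin{equation}\label{eq:step}
\Delta^{(i)}(K-tD)\le\Big(1-\frac{t\lambda_i}4\Big)\Delta^{(i)}(K)+t\beta^2
\qquad\text{for all }i\in[M].
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:lqr}(b),
\begin{equation}\label{eq:angle}
2\ip{g_i}D-\fn D^2=\fn{g_i}^2-\fn{D-g_i}^2\ge\tfrac12\fn{g_i}^2-2\beta^2
\ge\tfrac12\lambda_i\Delta^{(i)}(K)-2\beta^2 .
\end{equation}
Let $T\le1/L$ be maximal such that the segment from $K$ to $K-TD$ lies in the
closed set $\SM$. The Hessians have norm at most $L$ on this segment. For
$t\le T$, Taylor's formula therefore gives
$J^{(i)}(K-tD)-J^{(i)}(K)\le-\frac t2\big(2\ip{g_i}D-\fn D^2\big)$, and
\eqref{eq:step} follows.

It remains to show that $T=1/L$. If $\Delta^{(i)}(K)=\gamma_i\Delta_0^{(i)}$,
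then \eqref{eq:angle} gives $\ip{g_i}D>0$. So every active constraint decreases
along $-D$, and $T>0$. Since $T\lambda_i\le2$ and $4\beta^2<\Gamma$,
\eqref{eq:step} now gives $\Delta^{(i)}(K-TD)<\gamma_i\Delta_0^{(i)}$ for all
$i$. Thus $K-TD$ is interior to $\SM$, and maximality forces $T=1/L$.
\end{proof}

\begin{lemma}[Perturbed MAML step]\label{lem:step}
Let $\eta_l\le1/(5L)$, $\xi\ge0$ and $\beta\ge\frac32(\zeta(K)+\xi)$. If
$\fn{V_j-g_j}\le\xi$, then $\bar K_j:=K-\eta_lV_j\in\SM$. Suppose further that,
for every $j$, $\fn{W_j-g_j(\bar K_j)}\le\xi$ and $H_j$ is a linear map with
$\|H_j-I\|\le\frac15$. Then $\frac1M\sum_jH_jW_j$ is a $\beta$-direction.
\end{lemma}

\begin{proof}
Each $V_j$ is a $\beta$-direction, since $\fn{V_j-g_i}\le\zeta(K)+\xi$. By
Lemma~\ref{lem:descent}, the segment from $K$ to $\bar K_j$ lies in $\SM$. Hence
\begin{equation}\label{eq:W}
\fn{W_j-g_j}\le\xi+L\eta_l\fn{V_j}\le\tfrac15\fn{g_j}+\tfrac65\xi,
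\end{equation}
and so
\[
\fn{H_jW_j-g_j}\le\tfrac65\fn{W_j-g_j}+\tfrac15\fn{g_j}
\le\tfrac12\fn{g_j}+\tfrac32\xi .
\]
Replacing $g_j$ by $g_i$ on both sides costs at most $\frac32\zeta(K)$. Thus each
$H_jW_j$ is a $\beta$-direction, and so is their average.
\end{proof}

\noindent\textbf{The iterates.} Suppose that every gradient used by the algorithm
has error at most $\xi$, and that every second-order factor is within $\frac15$
of $I$. Take $\beta=\frac32(\bar\zeta+\xi)$. If $4\beta^2<\Gamma$, the two lemmas
and induction show that all $K_n$ and $\bar K_n^{(j)}$ lie in $\SM$. Iterating
\eqref{eq:step} with $t=\eta$ gives
\[
\Delta^{(i)}(K_N)\le\Big(1-\frac{\eta\lambda_i}4\Big)^N\Delta_0^{(i)}
+\frac{9(\bar\zeta+\xi)^2}{\lambda_i}.
\]
In the model-based case the supposition holds with $\xi=0$, since
$\eta_lL\le\frac15$.

In the model-free case take $\xi=2\tau$, and note that
$\eta_l\cdot2n_uL\le\frac15$. The run uses $3NM$ estimates. Until one of them
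violates its bound in Lemma~\ref{lem:zo}, each is computed at a point of $\SM$
determined by earlier samples. So the first violation occurs at a given estimate
with probability at most $\delta'$. With probability at least $1-\delta$ there is
none.

\medskip\noindent\textbf{The optimal meta-controller.} By Lemma~\ref{lem:step}
with $\xi=0$, the function $\JM$ is smooth near the compact set $\SM$, so $\KM$
exists. By the same lemma, $D=\nabla\JM(\KM)$ is a $\beta$-direction at $\KM$,
with $\beta=\frac32\zeta(\KM)$. Hence $\KM-tD\in\SM$ for $0\le t\le1/L$, and
minimality forces $D=0$. Now \eqref{eq:step} reads
$\Delta^{(i)}(\KM)\le4\beta^2/\lambda_i$. \qed

\subsection{Proof of Corollary~\ref{cor}}\label{app:cor}

This section only compares constants.

\medskip\noindent\textbf{The expressions of TZAW.} Write
$J_{\max}=\max_jJ^{(j)}(K)$, so that $p\le J_{\max}/\mu$ and $s\le\mu\nu$. Their
$f_z$ is obtained from our $f$ by adding nonnegative terms and, in the last term,
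replacing $\mu e$ by the larger number
\[
\|\Sigma_0\|\Big(k\max_j\|R^{(j)}\|+b\big(bk+\max_j\|A^{(j)}\|\big)J_{\max}/\mu\Big).
\]
Thus $\zeta\le2\sqrt{n_u}f_z$. Dropping nonnegative terms from their other
expressions gives
\begin{gather*}
h_{\mathrm{grad}}\ge4\mu\nu\Big(\max_j\|R^{(j)}\|+\frac{b^2J_{\max}}\mu\Big)
+8\mu\nu^2b(a+1)h_0,\qquad
h_0^2=\max_j\|R_K^{(j)}\|\,\frac{J_{\max}-J_{\min}}\mu,\\
\underline h_r^1(\tau/2)\le\min\Big\{\inf_{\SM}h_\Delta,\frac\tau{2\hg}\Big\},
\qquad h_\Delta=\frac1{4\nu b(a+1)},\\
\bar h_m^1(\tau/2,\delta')\ge\frac{32d^2\tilde G^2}{\tau^2}\log\frac2{\delta'},
\qquad
\bar h_m^2(\tau/2,\delta')\ge\frac{8n_u^7\tilde G^2}{\tau^2r^2}\log\frac2{\delta'} .
\end{gather*}
They do not define $J_{\min}$; we take it to be $\min_jJ^{(j)}(K_j^\star)$. In
(ii) we use two more conventions. We read $\max_j\sigma_{\min}(Q^{(j)})$ in their
$h_\Delta$ as a misprint for the minimum. We also let $\tilde G$, their Lipschitz
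constant $\bar h_{\mathrm{cost}}\bar J_{\max}$ for the cost, be any number at
least $G$. Part (iii) needs neither of these two conventions.

Take $U=-R_K^{-1}E$, the policy improvement step of \citet{hewer}. Equality holds
in \eqref{eq:id}, so $P-F'^\top PF'\succ0$ and $K+U$ is stabilizing. Then
\eqref{eq:diff} gives $\Delta(K)\ge\mu\fn E^2/\|R_K\|$, so $\fn E\le h_0$. Hence
$\ell\le h_{\mathrm{grad}}$, and the step-sizes satisfy our hypotheses. Also
$h_\Delta\le1/(4\kappa)$.

If $\Gamma=0$, the hypotheses force $\bar\zeta=0$. Then $K_0$ is optimal for
every task, (i) is trivial, and (ii) admits no radius $r>0$. So let $\Gamma>0$.

\medskip\noindent\textbf{Part (i).} We have
$9\bar\zeta^2\le36n_u\bar f_z^2\le\Gamma/8$. Apply Theorem~\ref{thm:3}, with
$(1-\eta\lambda_i/4)^N\Delta_0^{(i)}\le\epsilon'$ and
$\|\Sigma_i^\star\|\le J^{(i)}(K_0)/\sigma_{\min}(Q^{(i)})$.

\medskip\noindent\textbf{Part (ii).} Here
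$\bar\zeta+2\tau\le(\frac1{10}+\frac1{18})\sqrt\Gamma<\frac13\sqrt\Gamma$. From
$\lambda_i\le2L$ we get $\tau\le L$ and $r\le\tau/(2L)\le\epsilon'/648$. So the
conditions on $r$ and $m$ imply \eqref{eq:rm}. In Theorem~\ref{thm:4} the first
term is at most $\epsilon'/2$. Since $\tau^2\le\tau$, the second is at most
\[
\frac{18\bar\zeta^2+72\tau^2}{\lambda_i}
\le\frac{72n_u\bar f_z^2}{\lambda_i}+\frac{\epsilon'}9 .
\]

\noindent\textbf{Part (iii).} For small $\epsilon'$ we have
$r\le\epsilon'/648\le r_0$. As $\tau\ge2Lr$, Theorem~\ref{thm:4} needs only
$m\ge C_1r^{-2}\log(6NM/\delta)$, whereas
$\bar h_m^2(\tau/2,\delta)\ge C_2\,\epsilon'^{-2}r^{-2}\log(2/\delta)$. The
constants $C_1,C_2>0$ do not depend on $\epsilon'$, $r$, $N$ or $\delta$. The
second bound exceeds the first when $\epsilon'\le c$ and
$\log N\le c/\epsilon'^2$ with $c$ small. The rest is as in (ii). \qed

\end{document}
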